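\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ec}{E_{\mathrm{cen}}}
\newcommand{\El}{E_{\mathrm{loc}}}

\begin{document}

\title[Exact Safety Exponents of Local Switching Policies]{Exact Safety Exponents of Clocked Local Switching Policies for Stochastic Networks with Symmetric Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how reliably a network of $N$ stochastic subsystems can execute a switching policy when no central unit stores the active mode. Each subsystem selects one of finitely many control laws, using only a common clock and the current noisy states of nearby subsystems. Each mode has a safety constraint on a network average. We assume that each law fixes the distribution of the next state, that the noise is persistent and light-tailed, and that the modes are symmetric with conflicting constraints. We then determine the optimal exponent $\El$ in closed form. On every connected graph, a policy whose radius is independent of $N$ runs any automaton on the modes, taking polynomial time per transition, and fails within $T$ steps with probability at most $Te^{-(\El-\varepsilon)N}$. On rings and lattices, no policy whose radius is negligible relative to the diameter has a larger exponent, even for holding a mode. Local policies match a central supervisor up to a critical safety tolerance and are strictly worse beyond it. The construction composes dissipation inequalities across scales. For a Gaussian room temperature ring, the critical tolerance is a quarter of the gap between the set points.
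\end{abstract}

\maketitle

\section{Introduction}

Barrier certificates give probabilistic safety guarantees for stochastic systems without discretizing the state set \cite{PJP}. Together with automata they handle temporal specifications \cite{JSZ}, and complete certificates for $\omega$-regular properties are now known \cite{AGIR}. Anand, Lavaei and Zamani \cite{ALZ} brought this approach to large networks. They compute certificates and control laws for subsystems, combine them through dissipativity, and let a switching automaton decide which law is in force.

Their controller has one part that is not compositional. The location of the switching automaton is a global variable, stored without error and available to every subsystem. Their infinite-horizon guarantee also requires a supermartingale, and for identical subsystems it does not improve with the number $N$ of subsystems. If the noise is persistent, every policy eventually fails, but a central supervisor can keep a network average safe for a time of order $e^{\Ec N}$. We ask how much of the exponent $\Ec$ survives when the supervisor is removed, so that the noisy network must itself remember and update its mode.

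We answer this exactly for symmetric modes whose laws fix the distribution of the next state (Assumptions~\ref{as:law} and~\ref{as:sym}). Controllers share a clock and have no noise-free memory. The answer depends on the logarithmic moment generating functions $\Lambda_0$ and $\Lambda_1$ of the safety function under the right law and a wrong law, and on a number $\kappa$ that measures how hard it is to confuse the laws:
\begin{equation}\label{eq:formula}
\Ec=\max_{\lambda\ge0}\{-\Lambda_0(\lambda)\},\qquad
\El=\max_{\lambda\ge0}\min\{-\Lambda_0(\lambda),\ \kappa-\Lambda_1(\lambda)\}.
\end{equation}
Every exponent below $\El$ is attained with a bounded radius on every connected graph. No larger exponent is possible on a ring, even with radius $o(N)$. The noise need not be small.

For instance, take binary subsystems that miss their commanded state with probability $p<1/2$. Call the network safe while less than a fraction $\theta\in(p,1/2]$ of them disagree with the mode. Then local policies on a ring have the exponent of a central supervisor if and only if $\theta\le(1+2p)/4$.

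The difficulty is to keep the sharp constant for an exponentially long time. Ordinary local majority votes do not keep it, because a disturbance that overturns half of a group is rewarded with the other half. We instead let each group store a graded opinion, and we protect these opinions by a hierarchy of corrections. Each level removes small disturbances and passes large ones upward with gain close to one.

{\bf Related Literature.} Near-optimal distributed controllers are known for linear-quadratic costs \cite{Shin}. Such results concern expected costs and do not address exponentially rare failures.

Storage by unreliable components goes back to von Neumann \cite{vN}. Toom \cite{Toom} gave local rules in two or more dimensions. Cirel'son \cite{Cir} stored a bit on a line with rules that vary in space and time, as ours do, and G\'acs \cite{G86,G01} did so with a homogeneous rule. Recent quantum counterparts include \cite{BDL,GB}. We take from this work the hierarchy of simulations, and from \cite{G01} the use of large cells that devote almost all of their space to data. These constructions assume sufficiently small noise and do not identify an optimal exponent.

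The closest sharp results concern relays. Answering a question of \cite{HPS}, Ling and Scarlett \cite{LS1,LS2} showed that forwarding a graded confidence preserves the one-hop error exponent of pairwise reversible channels over any fixed number of hops. Our group code builds on their idea. Here, however, the number of hops is exponential in $N$, each relay sees a bounded part of the word, and the word must itself be safe at all times. The last requirement brings in confusion among more than two modes and produces the critical tolerance. The change of measure in our converse is of the type used in \cite{SGB}.

\section{Networks of Discrete-Time Stochastic Control Systems}

\subsection{Notations}
Logarithms are natural, $\KL$ denotes relative entropy, and $e_q$ is the $q$th unit vector. State sets are Borel spaces and policies are measurable. For a function $\psi$ and a finite set $S$, we write $\psi(S)=\sum_{\xi\in S}\psi(\xi)$.

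\subsection{Subsystems and Local Control Laws}
The subsystems $1,\dots,N$ are the vertices of a connected graph. Each has state set $X$ and evolves as
\[
x_i(k+1)=f_i\big(x_i(k),\nu_i(k),w_i(k),\varsigma_i(k)\big).
\]
Here $\nu_i$ is the external input, the internal input $w_i$ is a function of the neighbors' states, and the noises $\varsigma_i(k)$ are independent. Let $Q=\{1,\dots,M\}$, $M\ge2$, be a set of \emph{modes}.

\begin{assumption}\label{as:law}
For each $q\in Q$, every subsystem has a control law $\nu_{i,q}(x_i,w_i)$ under which its next state has a distribution $\mu_q$ that does not depend on $i$, $x_i$ or $w_i$. The measures $\mu_q$ are mutually absolutely continuous.
\end{assumption}

Mode $q$ has a safety function $h_q:X\to\mathbb R$ and the safe set $\{x:\sum_i h_q(x_i)<0\}$.

\begin{assumption}\label{as:sym}
For every permutation $\pi$ of $Q$, some bimeasurable bijection of $X$ carries $(\mu_q,h_q)$ to $(\mu_{\pi(q)},h_{\pi(q)})$ for all $q$. The functions
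\[
\Lambda_0(\lambda)=\log\int e^{\lambda h_q}d\mu_q,\qquad
\Lambda_1(\lambda)=\log\int e^{\lambda h_q}d\mu_{q'}\quad(q'\ne q)
\]
are finite on $\mathbb R$, and $\Lambda_0'(0)<0\le\Lambda_0'(0)+\Lambda_1'(0)$.
\end{assumption}

The last condition says that the right law is safe on average and that an even mixture of two laws is not.

\section{Class of Specifications and Main Result}

A \emph{switching automaton} is a map $\delta:Q\times\Sigma\to Q$, where $\Sigma$ is a finite alphabet. Time is divided into epochs of length $\Theta$. An exogenous letter $\sigma_e$ is presented at the times $(e-1)\Theta\le k<e\Theta$, and $q_e=\delta(q_{e-1},\sigma_e)$.

A \emph{schedule} gives subsystem $i$ a switching instant $\tau_i\in\{1,\dots,\Theta\}$. For $(e-1)\Theta<k\le e\Theta$, its reference mode $\bar q_i(k)$ is $q_{e-1}$ if $k<(e-1)\Theta+\tau_i$, and $q_e$ otherwise. The network is \emph{safe at time $k$} if
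\[
\sum_{i=1}^N h_{\bar q_i(k)}(x_i(k))<0.
\]
The \emph{holding task} is the case of a single letter with $\delta(q,\sigma)=q$. It asks the network to stay in the safe set of its initial mode.

\begin{definition}
Let $u_i(k)\in Q$ be the index of the law that subsystem $i$ applies at time $k$. Initially $u_i(0)=q_0$. Under a \emph{policy of radius $r$}, the command $u_i(k)$, $k\ge1$, is a function of $i$, $k$ and the states at time $k$ within distance $r$ of $i$. Subsystems within distance $r$ of subsystem $1$ may also use the current letter. These functions do not depend on $q_0$.
\end{definition}

\begin{problem}
Find the supremum of the numbers $E$ for which policies of bounded radius keep large networks safe at times $1,\dots,T$ with probability at least $1-Te^{-EN}$, for all $T$, all initial modes and all letter sequences.
\end{problem}

For $J\subseteq Q$ with $|J|=j\ge2$, define
\[
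\beta_j=-\log\int\prod_{q\in J}(d\mu_q)^{1/j},\qquad
\kappa=\min_{2\le j\le M}\frac{j\beta_j}{j-1}.
\]
The integral is Matusita's affinity \cite{Mat}. The laws are distinct and equivalent, so $0<\kappa<\infty$.

Since $h_q$ has positive mean under $\mu_{q'}$, it is positive with positive $\mu_q$-probability. Hence $\Lambda_0$ is strictly convex and has a minimizer $\lambda_c>0$. On $[0,\lambda_c]$ the function $b=\Lambda_1-\Lambda_0$ increases strictly from $0$. Set
\[
\lambda_*=\max\{\lambda\in[0,\lambda_c]:b(\lambda)\le\kappa\},\qquad
\Ec=-\Lambda_0(\lambda_c),\qquad \El=-\Lambda_0(\lambda_*).
\]
This agrees with \eqref{eq:formula} because $\Lambda_1$ increases on $[0,\infty)$. Jensen's inequality gives $\Lambda_0+\Lambda_1\ge0$ there, and therefore
\begin{equation}\label{eq:half}
0<\El\le b(\lambda_*)/2\le\kappa/2.
\end{equation}

A sequence of graphs with radii $r_N$ has \emph{negligible boundaries} if, for each $z\in(0,1)$, there are sets of $(z+o(1))N$ vertices whose $r_N$-neighborhoods also have $(z+o(1))N$ vertices. Examples are rings, and cubic lattices of fixed dimension, with $r_N$ negligible relative to the diameter.

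\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:law} and~\ref{as:sym} hold, and fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For every switching automaton there are constants $r,c,N_0$ with the following property. On every connected graph with $N\ge N_0$, there are an epoch length $\Theta\le N^c$, a schedule and a policy of radius $r$ such that, for all $q_0$, all letter sequences and all $T$,
\[
\PP\{\text{unsafe at some }1\le k\le T\}\le Te^{-(\El-\varepsilon)N}.
\]
\item[(ii)] Consider the holding task on graphs with negligible boundaries. For large $N$, every policy of radius $r_N$ satisfies, for all $T$,
\[
\min_{q_0}\PP\{\text{safe at all }1\le k\le T\}\le\exp\Big(-\frac{\lfloor T/2\rfloor}{M}\,e^{-(\El+\varepsilon)N}\Big).
\]
\item[(iii)] A central supervisor that knows the reference modes can keep the failure probability at most $Te^{-\Ec N}$. For large $N$, no rule for selecting the laws is safe up to time $T$ with probability above $\exp(-Te^{-(\Ec+\varepsilon)N})$.
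\end{enumerate}
Moreover, $\El=\Ec$ if and only if $b(\lambda_c)\le\kappa$.
\end{theorem}

The next three sections construct the policy in (i). All proofs are in the Appendix.

\begin{remark}
Suppose that the automaton realizes an $\omega$-regular specification on the words $(\sigma_e,q_e)_{e\ge1}$. Until the first failure, the network ends epoch $e$ in the safe set of $q_e$. By (i), it therefore follows an accepted word for exponentially many epochs with high probability. By (iii), it cannot remain safe forever.
\end{remark}

\section{Sub-Certificates for Groups of Subsystems}

Let $\rho_J$ be the normalized geometric mean of the laws $\mu_q$, $q\in J$. For any probability measure $\rho$ and $|J|\ge2$,
\begin{equation}\label{eq:gibbs}
\sum_{q\in J}\KL(\rho\|\mu_q)=|J|\big(\KL(\rho\|\rho_J)+\beta_{|J|}\big)\ge(|J|-1)\kappa.
\end{equation}
This inequality will allow one decision rule to serve all modes at once.

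A group of subsystems stores an opinion that divides $H$ votes among the modes. Put
\[
A=\Big\{a\in\mathbb Z_{\ge0}^M:\sum_qa_q=H\Big\},\qquad d(a,a')=\max_q\,(a_q-a'_q).
\]
The function $d$ need not be symmetric. It satisfies the triangle inequality, $1\le d(a,a')\le H$ for $a\ne a'$, and $d(He_q,a)=H-a_q$. We extend it to words by summation.

\begin{definition}
An \emph{$(H,n)$-code} on $g$ subsystems consists of a codeword in $Q^g$ for each $a\in A$ and a decoder $X^g\to A$. The codeword of $a$ contains each $q$ at least $na_q$ times, and the codeword of $He_q$ is constant.
\end{definition}

\begin{theorem}\label{thm:group}
For each $0<\eta<\min\{1,\kappa\}$ there are $H$ and a sequence of $(H,n)$-codes with $g\le(1+\eta)nH$ such that
\[
\lim_{n\to\infty}\max_{a\in A}\EE\exp\big((1-\eta)(\kappa-\eta)\,n\,d(a,\hat a)\big)=1.
\]
Here $\hat a$ is decoded from the states reached after applying the codeword of $a$.
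\end{theorem}

Thus, when a group repeatedly decodes and re-applies its opinion, the exponential of nearly $\kappa n(H-a_q)$ is almost a supermartingale, for every $q$ simultaneously. These functions play the role of sub-barrier certificates. Their small positive drift would eventually erase the mode, and the next section reduces it.

\section{Compositional Construction across Scales}

\subsection{Arrays and Dissipativity}
Fix $A$ as above and let $K=8H+3$.

\begin{definition}
An \emph{array of width $m$} is a finite row of cells, each holding $m$ registers with values in $A$. An \emph{instruction} overwrites one register of a cell by a function of at most $K$ registers of that cell and its neighbors. In the first cell it may also use the current letter. A \emph{program} assigns an instruction, possibly idle, to every \emph{site} $(i,s)$, where $i$ is a cell and $s\ge1$ is a step.

In an \emph{execution}, the instructions of step $s$ turn the content $y(s-1)$ into $\tilde y(s)$, which is then replaced by an arbitrary content $y(s)$. Each register altered in this replacement is a \emph{fault}. The \emph{damage} at $(i,s)$ is $D(i,s)=d(\tilde y_i(s),y_i(s))$.
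\end{definition}

The damage is at least the number of faults. For a set $S$ of sites, let $S^{+j}$ be the set of sites within $\ell_\infty$-distance $j$ of $S$. The following inequality is in the spirit of \cite{Wil}, with $\psi$ as supply and $\zeta$ as initial storage.

\begin{definition}
Let $\psi$ be a nonnegative function on sites and let $\zeta\ge0$. An execution is \emph{$(\psi,\zeta)$-dissipative} if
\[
D(S)\le\psi(S^{+3})+\zeta\quad\text{for all finite }S.
\]
A random supply $\psi$ on an array of width $m$ has \emph{exponent $\alpha$} if
\[
\EE\,e^{\alpha\psi(S)}\le\exp\big(|S|\,e^{-m^{1/200}}\big)\quad\text{for all finite }S.
\]
\end{definition}

\subsection{The Composition Theorem}
For a width $m$, put
\[
t=\lfloor m^{1/20}\rfloor,\qquad m'=(m-1)(m-K),\qquad\gamma=1+t^{-1/4}.
\]

\begin{theorem}\label{thm:comp}
There are $c_0$ and $m_*$, depending only on $A$, such that the following holds for each $m\ge m_*$ and some integer $3\le U\le m^{c_0}$.

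Every program of width $m'$ can be compiled into a program of width $m$ whose first step is idle. A \emph{block} of $m$ cells represents one cell, and a \emph{period} of $U$ steps represents one step. The registers of the represented cell are identified with $m'$ \emph{data registers} of its block. Every initial content has an encoding that agrees with it on the data registers.

Suppose that the letter is constant during each period. To every execution $y$ of the compiled program from an encoded content, there corresponds an execution $y'$ of the original program from that content, with these properties.
\begin{enumerate}
\item[(a)] If $y$ is $(\psi,\zeta)$-dissipative, then $y'$ is $(\psi',\gamma\zeta)$-dissipative. Here $\psi'(\xi)=\gamma\Psi(\xi)\mathbf 1\{\Psi(\xi)>\sqrt t\}$, and $\Psi(\xi)$ is the sum of $\psi$ over the block and period of $\xi$.
\item[(b)] If $\psi$ has exponent $\alpha\ge1$, then $\psi'$ has exponent $\alpha/\gamma^2$.
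\item[(c)] Suppose that $y$ has no fault after a step $k$ that lies in period $s$. Then $y'$ has no fault after step $s+2$, and $y'(s+2)$ differs from the data registers of $y(k)$ in at most $3t+4$ places per block.
\end{enumerate}
\end{theorem}

\begin{remark}
The width is roughly squared at each use of the theorem. The product of all the gains $\gamma$, and the fraction of registers left for data, are therefore close to one if the first width is large.
\end{remark}

\section{Control Policy and Probability Computation}

\subsection{Control Policy}\label{sec:policy}
The policy runs the following \emph{epoch program} on a very wide array. This program is compiled down by Theorem~\ref{thm:comp}, and the registers of the narrowest array are realized by Theorem~\ref{thm:group}.

The first cell is a workspace. Every other cell reserves one register as a bus and $K-1$ for commands. Let $P$ be the ordered set of remaining registers, all initially equal to $He_{q_0}$.

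Epoch $e$ has one stage for each $j\in P$. An \emph{evaluation} in stage $j$ reads each register $l\in P$ once over the bus, obtaining $z_l\in A$. It then computes from scratch a mode $q'$ that maximizes
\begin{equation}\label{eq:score}
\sum_{l<j}z_{l,q'}+\sum_{l\ge j}\ \sum_{q:\,\delta(q,\sigma_e)=q'}z_{l,q}.
\end{equation}
The stage performs $4H+1$ evaluations and sends each result to its own command register in the cell of $j$. One last instruction writes $He_{q'}$ into $j$ if $q'$ has a majority among the results. At this step the reference mode $\bar q_j$ of register $j$ changes from $q_{e-1}$ to $q_e$. An epoch takes polynomially many steps and uses $O(\log|P|)$ work registers.

\subsection{Probability Computation}

\begin{lemma}\label{lem:top}
Let $\Delta_e$ be the total damage in epochs $e-1$ and $e$. If $\Delta_{e'}<H|P|/2$ for all $e'\le e$, then throughout epoch $e$,
\[
\sum_{j\in P}d(He_{\bar q_j},y_j)\le\Delta_e.
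\]
\end{lemma}

The lemma turns the exponent of the supply into an exponential moment, of order nearly $\kappa$, for the number of wrong commands. Each wrong command multiplies the Chernoff bound on the next failure by $e^{b(\lambda)}$. This is the origin of the constraint $b(\lambda)\le\kappa$.

The geometric hypothesis in Theorem~\ref{thm:main}(ii) cannot be dropped.

\begin{proposition}\label{prop:exp}
In addition to Assumptions~\ref{as:law} and~\ref{as:sym}, let the $h_q$ be bounded, with $h_q+h_{q'}\ge0$ for $q\ne q'$. Consider regular graphs whose random walk matrices have all nontrivial eigenvalues at most $\chi<1$ in modulus. For each $\varepsilon>0$, a policy of radius independent of $N$ fails the holding task by time $T$ with probability at most $Te^{-(\Ec-\varepsilon)N}$.
\end{proposition}

Under these conditions, the optimal holding exponent depends on the topology exactly when $b(\lambda_c)>\kappa$.

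\section{Case Study}

Consider a ring of rooms as in \cite{ALZ}, but with linear actuation, unconstrained inputs and additive standard Gaussian noise:
\[
x_i(k+1)=a_0x_i(k)+a_1\big(x_{i-1}(k)+x_{i+1}(k)\big)+\nu_i(k)+\sigma\varsigma_i(k).
\]
Normalize the temperature so that the economy and comfort set points are $-1$ and $1$. The two laws cancel the drift and give the distributions $\mathcal N(\mp1,\sigma^2)$. The average temperature must move by less than $\tau\in(0,1]$ from the active set point toward the other. Thus $h_1(x)=x+1-\tau$ and $h_2(x)=-x+1-\tau$.

Here $\Lambda_0(\lambda)=-\lambda\tau+\lambda^2\sigma^2/2$, $b(\lambda)=2\lambda$ and $\kappa=1/\sigma^2$. Hence
\[
\Ec=\frac{\tau^2}{2\sigma^2},\qquad
\El=\frac1{2\sigma^2}\begin{cases}\tau^2,&\tau\le1/2,\\ \tau-1/4,&\tau\ge1/2.\end{cases}
\]
At $\tau=1$, locality costs exactly one quarter of the exponent.

The identity $\El=\min_{0\le z\le\tau}(z+(\tau-z)^2)/(2\sigma^2)$ describes the unavoidable failure. In one step, the noise hides the mode from an arc of $zN$ rooms. In the next, it pushes the whole ring over the remaining margin. For $\tau\le1/2$ the minimum is at $z=0$, so the supervisor offers no advantage.

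For on--off subsystems, let $X=Q=\{1,2\}$, $\mu_q(\{q\})=1-p$ and $h_q(x)=\mathbf 1\{x\ne q\}-\theta$, where $0<p<\theta\le1/2$. Then $e^{-\kappa}=4p(1-p)$. Substituting $e^\lambda=\vartheta(1-p)/((1-\vartheta)p)$ turns $b(\lambda)\le\kappa$ into $(1-\vartheta)p^2+\vartheta(1-p)^2\le1/4$. Therefore
\[
\El=\theta\log\frac{\vartheta}{p}+(1-\theta)\log\frac{1-\vartheta}{1-p},\qquad
\vartheta=\min\Big\{\theta,\frac{1+2p}{4}\Big\},
\]
whereas $\Ec$ is the same expression with $\vartheta=\theta$.

\section{Discussion and Conclusion}

\subsection{Discussion}
Theorem~\ref{thm:main} is asymptotic. Our radius and minimal network size are very large, so the policy is not a practical design. It also depends on position and on a noise-free clock. We do not know whether stationary policies attain $\El$ on rings, although the converse applies to them. The converse concerns policies that select among the given laws. Exact exponents for asymmetric modes, and for laws that leave some dependence on the current state, remain open.

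\subsection{Conclusion}
For symmetric modes with state-independent laws, we determined how much reliability is lost when the central switching automaton is replaced by clocked local controllers. Up to a critical tolerance, the exponent is unchanged on every connected graph. Beyond it, rings and lattices lose the amount given by \eqref{eq:formula}.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Put $\hat\kappa=\kappa-\eta$. The densities of the $\mu_q$ with respect to their sum form a vector in $[0,1]^M$. Partition $X$ according to a fine grid on this cube. Geometric means are uniformly continuous on the cube, so the affinities of the quantized laws are as close as we wish to the original ones. We may thus assume that $X$ is finite and that, by the identity in \eqref{eq:gibbs},
\begin{equation}\label{eq:quant}
\sum_{q\in J}\KL(\rho\|\mu_q)\ge(|J|-1)\hat\kappa\quad\text{for all }\rho\text{ and }J\subseteq Q.
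\end{equation}
The cases $|J|\le1$ are trivial. Symmetry is not used below.

\emph{Encoder.} The codeword of $a$ begins with $H$ units of $n$ subsystems. Unit $l$ applies a single law $u_l(a)$, and exactly $a_q$ units apply $q$. A tag follows. Give the elements of $A$ distinct names in $Q^F$, where $F=\lceil\log_M|A|\rceil$, naming $He_q$ by the constant word $q$. Repeat each digit on $n\lceil H^{3/4}\rceil$ subsystems. Since $F=O(\log H)$, we can fix $H$ with
\[
F\lceil H^{3/4}\rceil\le\eta H,\qquad\eta\sqrt H>1,\qquad H^{3/4}/2>1+\sqrt H.
\]

\emph{A common estimate.} Let $\rho_l$ be the empirical distribution of unit $l$, and define
\[
c(a)=\hat\kappa^{-1}\sum_{l=1}^H\KL(\rho_l\|\mu_{u_l(a)}),\qquad v_q=\max_{a\in A}\,(a_q-c(a)).
\]
Let $a^q$ attain $v_q$. Put $J=\{q:v_q>0\}$ and $J_l=\{q\in J:u_l(a^q)=q\}$. By \eqref{eq:quant},
\[
\sum_{q\in J}v_q\le\sum_{l=1}^H\Big(|J_l|-\hat\kappa^{-1}\sum_{q\in J_l}\KL(\rho_l\|\mu_q)\Big)\le H.
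\]
Hence some $a^*\in A$ has $a^*_q\ge\lfloor v_q\rfloor$ for all $q$. It satisfies $d(a,a^*)\le c(a)+1$ for every $a\in A$.

\emph{Decoder.} Estimate the digits of the tag by maximum likelihood. Let $a^\circ$ be the element so named, or a fixed element if the result is not a name. Output $\hat a=a^\circ$ if $c(a^\circ)\le\sqrt H$, and $\hat a=a^*$ otherwise.

\emph{Moment bound.} Let $a$ be applied, and let $B$ be the event $a^\circ\ne a$. It is independent of $c(a)$. Pairwise affinities are at most $e^{-\hat\kappa/2}$ by \eqref{eq:quant}, so the Bhattacharyya bound gives $\PP(B)\le FM\exp(-n\hat\kappa H^{3/4}/2)$.

The codewords of $a$ and $a^\circ$ differ in at least $d(a,a^\circ)$ units. Thus \eqref{eq:quant} gives $d(a,a^\circ)\le c(a)+c(a^\circ)$. In all cases,
\[
d(a,\hat a)\le c(a)+1+\sqrt H\,\mathbf 1_B,
\]
and $\hat a=a$ unless $B$ occurs or $c(a)>\sqrt H$.

By the method of types \cite[Section 2.1]{DZ}, there are at most $(n+1)^{H|X|}$ tuples $(\rho_l)$, each of probability at most $e^{-n\hat\kappa c(a)}$. Consequently,
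\[
\EE e^{(1-\eta)n\hat\kappa d(a,\hat a)}-1\le(n+1)^{H|X|}\Big(e^{n\hat\kappa(1-\eta\sqrt H)}+FMe^{n\hat\kappa(1+\sqrt H-H^{3/4}/2)}\Big),
\]
which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $R=t^2$ and $R_0=R/(10|A|)$. Throughout, $m$ is large, so that $t<R_0$.

\emph{Step 1: checksums.} We use power sums to locate differences between words, as in set reconciliation \cite{MTZ}. Number the pairs $(j,a)$, with $j\le m'$ and $a\in A$, by $\omega(j,a)\in\{1,\dots,|A|m'\}$. Work modulo a prime between $|A|m'+1$ and $2|A|m'$. The checksum of $z\in A^{m'}$ is
\[
\Big(\sum_{j}\omega(j,z_j)^l\Big)_{l=1}^{3R}.
\]
It is a linear image of the indicator vector of $\{(j,z_j)\}$, under a Vandermonde matrix in which any $3R$ columns are independent.

A \emph{list} is a set of pairs $(j,a)$ with distinct positions $j$. Let $v$ be a word $z^-$ overwritten by a list $L^-$ of length at most $t+1$. Suppose we know the checksums of $z^-$ and $z$, the list $L^-$, and the values of $z$ at its positions. From these we can compute a list $L$ such that:
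\begin{itemize}
\item if $v$ and $z$ differ in at most $t$ places, then $L$ consists of these places with their values in $v$;
\item if they differ in more than $t$ but fewer than $R$ places, then $L$ is empty;
\item on every input, consistent or not, $|L|\le t$.
\end{itemize}

To do so, look for a vector with at most $4t+2$ nonzero entries whose image is the difference of the checksums. The Gorenstein--Zierler algorithm \cite{GZ} finds such a vector whenever it exists, by solving linear systems of order $O(t)$ and testing the field elements as roots. Verify its output against all $3R$ sums.

In the first two cases, the true difference of indicator vectors has at most $2(R+t)$ nonzero entries. Since $2R+6t+2\le3R$, any vector found is the true one. In the first case one is found, because $z^-$ and $z$ differ in at most $2t+1$ places. Together with the known data, it reveals where $v$ and $z$ differ and the values of $v$ there. Output this list if it is well formed and has length at most $t$, and the empty list otherwise.

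The computation takes time polynomial in $m$ and space $O(R\log m)$. Any such computation can be performed by a fixed sequence of polynomially many instructions on $O(R\log m)$ registers: use two symbols as bits, and sweep the tape of a Turing machine once per step.

\emph{Step 2: operations.} The first cell of a block is its \emph{head}. Every other cell has one bus register, $K-1=2(4H+1)$ command registers and $m-K$ data registers. The head holds a workspace and two banks, each with $R$ copies of a word of length $O(R\log m)$. These fit in $m$ registers. The \emph{plurality} of a bank is taken coordinatewise, with a fixed rule for ties. The \emph{state} of the head is the plurality of the first bank. Every state is interpreted as containing a list of length at most $t+1$.

An \emph{operation} begins with a round that computes the desired new state $R$ times from the first bank, storing the results in the second. Then $2R+1$ rounds alternately recompute each copy of one bank as the plurality of the other, ending in the first bank. Every copy is computed from scratch in its own time slot, writing each work register before reading it. There are four kinds of operation.
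\begin{itemize}
\item An \emph{update} applies a function to the state.
\item A \emph{read} places the value of a given data register in one coordinate of the state. The value is fetched over the bus anew for each copy.
\item A \emph{receive} does the same with a coordinate of the state of a neighboring head, which that head recomputes for each copy.
\item A \emph{write} at position $j$ keeps the state. Before its first round, it computes $4H+1$ copies of a command and sends each to its own pair of command registers in the cell of $j$. The command is ``set $a$'' if $(j,a)$ is on the list, and ``keep'' otherwise. One instruction then sets register $j$ to $a$ if a majority of the copies say so, and keeps it otherwise.
\end{itemize}
All blocks perform operations of the same kind and direction simultaneously, padded by idle steps.

Call an operation \emph{regular} for block $i$ if the total damage in blocks $i-1,i,i+1$ is less than $R_0$ during it, and also during the preceding operation, if any. We claim that a regular operation transforms the state as intended. For a read, this means that it returns a value held by the register at some instant of the operation.

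A copy that is computed without a fault, and is not hit afterwards, has the value prescribed by its sources. Each fault exempts at most two copies from this rule: the one being computed and the one it hits.

Consider any operation with fewer than $R_0$ faults in the block. One of its plurality rounds is free of faults, and it makes all copies in its target bank equal. By induction, each later source bank has fewer than $2R_0<R/5$ deviating copies. So the operation ends with more than $4R/5$ equal copies in the first bank. The initial encoding will also have this property.

It follows that, in a regular operation, the states of the three heads stay constant until the first round ends. Fewer than $2R_0$ results of that round are then wrong, and the same holds in every later round by induction. For the coordinate being read, call a value wrong if the register never holds it during the operation. As $2R_0<R/|A|$, a wrong value is never a plurality, so the induction applies to this coordinate too. The claim follows.

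Commands are computed without reading data registers. Hence a regular write carries out a command other than the intended one only if more than $H$ faults hit the non-data registers of its block during the operation.

\emph{Step 3: the compiled program.} A period begins with an idle step, counted in its first operation, and proceeds as follows.
\begin{enumerate}
\item Reset a running checksum.
\item Read the data registers in turn and accumulate their checksum. Retain the values at positions on the old list, and at the operands of the instructions represented by this block and its neighbors.
\item Compute the list $L$ of Step 1 from the old checksum and old list. Apply it to the retained values.
\item Receive operands from the neighboring heads and evaluate the represented instruction. Enter its target and result in $L$, replacing any entry at that position. Store $L$ and the running checksum as the old list and old checksum.
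\item Perform a write at every data position.
\end{enumerate}
This takes $U\le m^{c_0}$ steps. In the initial encoding, all copies in the head hold the checksum of the initial data and the empty list.

\emph{Step 4: the execution $y'$.} Fix a block $i$. For a regular read, choose an instant of the operation at which the register holds the value returned. For an irregular read, choose its start. Let $z_i(s)$ be the word of values at these \emph{reading instants} in period $s$. Time zero serves as the reading instant of period zero.

The \emph{recorded command} of a write is the intended one if the write is regular, and the one carried out otherwise. Define $y_i'(s)$ by applying the recorded commands to $z_i(s)$. Let $D'$ be the damage of $y'$.

A \emph{spurious change} is a fault on a data register or a deviation of a write from its recorded command. Measure its cost by $d$. A deviation costs at most $H$. By the end of Step 2, the spurious changes in a block and period therefore cost no more than the damage there.

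Put $f(i,s)=d(y_i'(s-1),z_i(s))$. By the triangle inequality, each register contributes to $f(i,s)$ at most the cost of its spurious changes between its reading instants in periods $s-1$ and $s$. After a recorded ``set'', only the changes from that write onward are needed.

Let $\bar D(\xi)$ be the damage of $y$ in the block and period of $\xi$. Each spurious change is charged at most once, so
\begin{equation}\label{eq:f}
f(S)\le\bar D(S^{+1})\quad\text{for all finite }S.
\end{equation}

\emph{Step 5: the damage at one site.} For $\xi=(i,s)$, let $\Phi(\xi)=\bar D(\{\xi\}^{+2})$. We show, with $C=90|A|H$, that
\begin{equation}\label{eq:site}
D'(\xi)=0\ \text{ if }\Phi(\xi)\le t,\qquad D'(\xi)\le f(\xi)+C\Phi(\xi)/t\ \text{ always}.
\end{equation}

Suppose first that $\Phi(\xi)<R_0$. All operations in periods $s-1$ and $s$ are then regular for blocks $i-1,i,i+1$. Whatever happened earlier, each of these heads enters period $s$ with the checksum of its word $z(s-1)$ and with the list that turns this word into $y'(s-1)$. Thus Step 1 applies.

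If $\Phi(\xi)\le t$, then \eqref{eq:f} shows that all three heads recover $y'(s-1)$. The instruction is evaluated correctly and $D'(\xi)=0$. If $t<\Phi(\xi)<R_0$, head $i$ either restores $y_i'(s-1)$ or makes no correction. Allowing for the target of the instruction, $D'(\xi)\le f(\xi)+H\le f(\xi)+H\Phi(\xi)/t$.

Now suppose that $\Phi(\xi)\ge R_0$. The number $I$ of operations in period $s$ that are irregular for block $i$ is at most $2\Phi(\xi)/R_0$. The state is constant along a run of regular writes, so such a run records at most $t+1$ commands ``set''. In total at most $(I+1)(t+1)+I$ are recorded. Allowing again for the target,
\[
D'(\xi)\le f(\xi)+H(I+1)(t+2)\le f(\xi)+3H(t+2)\Phi(\xi)/R_0.
\]
This proves \eqref{eq:site}.

\emph{Step 6: proof of (a).} Given $S$, let $S_*=\{\xi\in S:\Phi(\xi)>t\}$ and $Y=\bar D(S_*^{+2})$. Then $t|S_*|\le\Phi(S_*)\le25Y$. By \eqref{eq:f} and \eqref{eq:site},
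\[
D'(S)\le(1+25C/t)Y.
\]
Since $m,U\ge3$, dissipativity of $y$ gives $Y\le\Psi(S_*^{+3})+\zeta$. The sites with $\Psi\le\sqrt t$ contribute at most $49|S_*|\sqrt t\le1225Y/\sqrt t$ to the right side. Hence
\[
(1-1225/\sqrt t)\,Y\le\psi'(S^{+3})/\gamma+\zeta.
\]
For large $m$ we have $(1+25C/t)/(1-1225/\sqrt t)\le\gamma$, and (a) follows.

\emph{Step 7: proof of (b).} Let $\epsilon=\exp(-t^{1/4}/2)$. Since $\alpha(1-1/\gamma)\sqrt t\ge t^{1/4}/2$,
\[
e^{\alpha\psi'(\xi)/\gamma^2}\le1+\epsilon\,e^{\alpha\Psi(\xi)}.
\]
Multiply over $\xi\in S$, expand the product, and apply the hypothesis to each term. As $\exp(mUe^{-m^{1/200}})\le2$, this gives
\[
\EE e^{\alpha\psi'(S)/\gamma^2}\le(1+2\epsilon)^{|S|}.
\]
Finally, $2\epsilon\le\exp(-(m')^{1/200})$ for large $m$, because $m'\le m^2$.

\emph{Step 8: proof of (c).} In periods after $s+2$ we have $\Phi=0$, and hence $D'=0$. After step $k$, the operation in progress changes at most one data register per block. Every later write is free of faults, so it follows the state and preserves it. Such writes change at most $t+1$ registers per period. By the end of period $s+2$, at most $1+3(t+1)$ have changed. All operations in that period are regular and there is no spurious change, so its final data are $y'(s+2)$.
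\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
We show by induction on the stages that an evaluation in epoch $e'\le e$ returns $q_{e'}$, provided no fault hits a register outside $P$ while it runs.

Assume this for all earlier stages. A fault outside $P$ spoils at most two results. So each earlier wrong write, which costs at most $H$, was accompanied by more than $H$ such faults in its own stage.

The distance of a register from its reference is at most the cost of its last write plus that of the subsequent faults on it. Every register is written once per epoch. The sum of these distances is therefore at most $\Delta_{e'}$. This remains true if different registers are inspected at different instants before the current write.

In the word read by the evaluation, the score \eqref{eq:score} of $q_{e'}$ is thus at least $H|P|-\Delta_{e'}>H|P|/2$. The scores sum to $H|P|$, so $q_{e'}$ is returned. This completes the induction, and the same bound on the sum of distances proves the lemma.
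\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on the laws and safety functions.

\emph{Parameters.} Take $H$ from Theorem~\ref{thm:group}. Starting from $m_0\ge m_*$, let $m_{\ell+1}=m_\ell'$, with corresponding $t_\ell,\gamma_\ell,U_\ell$. A cell of level $\ell$ occupies $B_\ell$ registers of level zero, where $B_0=m_0$ and $B_{\ell+1}=m_\ell B_\ell\le B_\ell^2$. Choose $m_0$ so large that
\[
\prod_\ell\gamma_\ell^2\le1+\eta,\qquad
\inf_\ell\frac{m_\ell}{B_\ell}\ge1-\eta,\qquad
\frac1{m_0}+\sum_\ell\frac{3t_\ell+4}{B_{\ell+1}}\le\eta.
\]
Next choose $n$ so large that $\alpha_0=(1-\eta)(\kappa-\eta)n\ge2$ and the expectations in Theorem~\ref{thm:group} are at most $\exp(e^{-m_0^{1/200}}/m_0)$. Let $g$ be the size of this code. None of these choices depends on $N$.

Let $L$ be the largest level with $gB_L\le\sqrt N$. Then $m_L\ge N^{1/5}$ for large $N$. Run the epoch program on $\lfloor N/(gB_L)\rfloor$ cells of level $L$, with all registers initially $He_{q_0}$, and compile it down to level zero. We have $nH|P|\ge(1-O(\eta))N$. Since $\prod_{\ell<L}U_\ell\le N^{c_0}$, the epoch length is polynomial in $N$.

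\emph{The policy.} The vertices of a connected graph can be ordered, starting from any given vertex, so that consecutive ones are within distance three \cite{Sek}. Start from subsystem $1$, and assign consecutive groups of $g$ subsystems to the registers of level zero. At most $\sqrt N$ subsystems are left over, and they apply a fixed law.

At time $k\ge1$, let $y(k)$ consist of the decoded opinions. Each group applies the codeword of its entry in $\tilde y(k+1)$. This policy has radius $6m_0g$. A group belonging to $j\in P$ is scheduled to switch at the end of the level-$L$ step that writes $j$. All other subsystems switch at the end of the epoch.

\emph{Supplies.} Let $\psi(i,k)$ be the sum, over the groups in cell $i$, of $d(a,\hat a)$, where $a$ is applied at time $k-1$ and $\hat a$ is decoded at time $k$. Given the past, the groups are independent. Successive conditioning shows that $\psi$ has exponent $\alpha_0$.

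At time zero, all groups apply the codeword of $He_{q_0}$. This differs from the encoded initial content in at most a fraction $\eta$ of the registers. Declare $y(0)$ to be that encoded content. The first step is idle, so $y$ is a $(\psi,\zeta)$-dissipative execution with $n\zeta\le\eta N$.

For $1\le k\le T$, consider the execution that agrees with $y$ up to step $k$ and has no later faults. It is dissipative with the supply $\psi$ truncated after step $k$. Theorem~\ref{thm:comp} gives a level-$L$ execution with a supply $\psi^k$ of exponent $\alpha_0/(1+\eta)$ and initial storage at most $2\zeta$. The supply $\psi^k$ is determined by the history up to time $k$, and it is nondecreasing in $k$.

Let $S_e$ be the level-$L$ sites of epochs $e-1$ and $e$, and put $Z_e^k=n\psi^k(S_e^{+3})$. As $|S_e^{+3}|$ is polynomial in $N$ and $m_L\ge N^{1/5}$, for large $N$ we have
\begin{equation}\label{eq:Z}
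\EE e^{\kappa'Z_e^k}\le2,\qquad\kappa'=\frac{\alpha_0}{(1+\eta)n}=\kappa-O(\eta).
\end{equation}
Also, $n\Delta_e\le Z_e^k+2\eta N$ in this execution.

Let $G_k$ be the event that $Z_e^k+2\eta N<nH|P|/2$ for all $e\le T+3$. Then $G_T\subseteq G_k$, and \eqref{eq:Z} gives
\begin{equation}\label{eq:G}
\PP(G_T^c)\le2(T+3)e^{-(\kappa/2-O(\eta))N}.
\end{equation}

\emph{Wrong commands.} Apply Theorem~\ref{thm:comp}(c) at each level, with $s_0=k$ and $s_{\ell+1}=\lceil s_\ell/U_\ell\rceil+2$. Since $U_\ell\ge3$, step $s_\ell$ is at most three steps after the level-$\ell$ step containing $k$. Let $e$ be the epoch of $s_L$; it is not random.

The level-$L$ content at step $s_L$ differs from the corresponding entries of $y(k)$ in at most $\eta N/g$ registers. The same bound holds between $y(k)$ and $\tilde y(k+1)$. The references at step $s_L$ and at time $k+1$ differ in at most four registers of $P$.

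A group that applies $a$ and has reference $q$ contains at most $\eta nH+n\,d(He_q,a)$ wrong commands. By Lemma~\ref{lem:top}, on $G_k$,
\[
V_k:=|\{i:u_i(k)\ne\bar q_i(k+1)\}|\le Z_e^k+O(\eta)N.
\]

\emph{Failure probability.} Given the history up to time $k$, Chernoff's inequality bounds the probability of being unsafe at time $k+1$ by $\exp(N\Lambda_0(\lambda_*)+b(\lambda_*)V_k)$. We have $0\le b(\lambda_*)\le\kappa$, and $Z_e^k\le N$ on $G_k$. Hence \eqref{eq:Z} yields
\[
\PP(G_k\text{ and unsafe at }k+1)\le2e^{-(\El-O(\eta))N}.
\]
The probability of being unsafe at time $1$ is at most $e^{-\El N}$, because $V_0=0$. Sum over $k<T$, add \eqref{eq:G}, and use \eqref{eq:half}. Taking $\eta$ small and then $N$ large proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
\emph{Step 1: the last step of a failure.} Let $\lambda\ge0$ and $\ell\in[0,1)$ satisfy $(1-\ell)\Lambda_0'(\lambda)+\ell\Lambda_1'(\lambda)>0$. Put $I_a=\lambda\Lambda_a'(\lambda)-\Lambda_a(\lambda)\ge0$ for $a=0,1$. We claim that, if at least $\ell N$ commands are wrong, then the next state is unsafe with probability at least
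\begin{equation}\label{eq:tilt}
\exp\big(-N((1-\ell)I_0+\ell I_1+o(1))\big),
\end{equation}
uniformly over the commands.

Tilt the laws of all right commands, and of $\lceil\ell N\rceil$ wrong ones, by $e^{\lambda h}$, where $h$ is the safety function of the reference mode. Leave the other laws alone. Their means are $\Lambda_1'(0)>0$. Whatever the sign of $\Lambda_0'(\lambda)$, the safety sum now has mean at least a positive multiple of $N$, and its variance is $O(N)$. The unsafe event $B$ thus has probability $1-o(1)$ under the tilted measure $\PP'$. Also, $\KL(\PP'\|\PP)\le N((1-\ell)I_0+\ell I_1)+O(1)$. The entropy inequality
\[
\PP'(B)\log(1/\PP(B))\le\KL(\PP'\|\PP)+\log2
\]
gives \eqref{eq:tilt}.

Taking $\ell=0$ and $\lambda$ just above $\lambda_c$ shows that every step is unsafe with conditional probability at least $e^{-(\Ec+\varepsilon)N}$. Conversely, Chernoff's inequality gives at most $e^{-\Ec N}$ when all commands are right. This proves (iii), and also (ii) when $\lambda_*=\lambda_c$.

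\emph{Step 2: hiding the mode.} Now let $\lambda_*<\lambda_c$, so that $b(\lambda_*)=\kappa$ and $\Lambda_0'(\lambda_*)<0$. Strict convexity gives $\Lambda_0'(\lambda_*)+\Lambda_1'(\lambda_*)>0$. Hence
\[
(1-\ell_*)\Lambda_0'(\lambda_*)+\ell_*\Lambda_1'(\lambda_*)=0
\]
for some $\ell_*\in(0,1/2)$. Let $j$ attain the minimum that defines $\kappa$. Choose $\ell$ just above $\ell_*$, and $z<1$ just above $\ell j/(j-1)$. Let $W$ be a set of $(z+o(1))N$ vertices whose $r_N$-neighborhood $W^+$ also has $(z+o(1))N$ vertices.

Run $j$ independent copies of the network, with initial modes $1,\dots,j$. Condition on their histories up to time $k$. This fixes their commands $u^q(k)$. For $i\in W^+$, choose a set $J_i$ of $j$ modes containing $u_i^1(k),\dots,u_i^j(k)$, and let $\rho=\bigotimes_{i\in W^+}\rho_{J_i}$.

In every copy, the commands on $W$ at time $k+1$ are the same function of the states on $W^+$. For each value of these states, some $q\le j$ is commanded at most $|W|/j$ times. So there is $q\le j$ for which the event $B_q$, that at least $\ell N$ commands on $W$ differ from $q$, has $\rho(B_q)\ge1/j$.

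For $|J|=j$, the variables $\log(d\rho_J/d\mu_u)$, $u\in J$, sum to $j\beta_j$ and have integrable negative parts under $\rho_J$. By symmetry, their distribution depends on neither $J$ nor $u$. Each is therefore integrable with mean $\beta_j$. By the weak law of large numbers, the log-likelihood ratio of $\rho$ to the true law on $W^+$ in copy $q$ is $(z\beta_j+o(1))N$, with $\rho$-probability $1-o(1)$. Thus $B_q$ has conditional probability at least $e^{-(z\beta_j+o(1))N}$ in that copy.

\emph{Step 3: combining the two steps.} Apply \eqref{eq:tilt} with $\lambda=\lambda_*$ on $B_q$. Copy $q$ is unsafe at time $k+2$ with conditional probability at least
\[
\exp\big(-N(z\beta_j+(1-\ell)I_0+\ell I_1+o(1))\big).
\]
As $\ell\downarrow\ell_*$ and $z\downarrow\ell_*j/(j-1)$, the exponent tends to
\[
\ell_*\kappa-\Lambda_0(\lambda_*)-\ell_*b(\lambda_*)=\El.
\]

All estimates are uniform in the policy, the time and the histories. So, given any past, some copy is unsafe two steps later with probability at least $e^{-(\El+\varepsilon)N}$. All copies remain safe up to time $T$ with probability at most $\exp(-\lfloor T/2\rfloor e^{-(\El+\varepsilon)N})$. This probability is the product of the $j\le M$ individual ones, which proves (ii).

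The last assertion of the theorem holds because $\Lambda_0$ decreases strictly on $[0,\lambda_c]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Let $\Pi$ be the random walk matrix and let $v^q=(h_q(x_i))_i$. Subsystem $i$ applies law $q$ if $(\Pi^rv^q)_i<0$. At most one mode qualifies; if none does, it applies a fixed law.

Suppose that $v^{q_0}$ has average at most $-\eta$. By Chebyshev's inequality, at most $\chi^{2r}\|h_{q_0}\|_\infty^2N/\eta^2$ commands are wrong. This is at most $\eta N$ for a large $r$ independent of $N$. By Chernoff's inequality, the next average exceeds $-\eta$ with probability at most $\exp(-N(\Ec-\eta\lambda_c-\eta b(\lambda_c)))$. The same bound holds at the first step, when no command is wrong. Take $\eta$ small and sum over the $T$ steps.
\end{proof}

\end{document}
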